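# On the Power of Predictions in B-Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for a wide range of block sizes, how much a B-tree can gain from predictions of future accesses. In the rotation-based B-tree model, the best competitive ratio of a deterministic online B-tree on $n$ keys is $\Theta(\log B/\log\log B)$ whenever $2^{(\log n)^{\varepsilon}}\le B\le 2^{(\log n)^{1/3}}$, for any fixed $\varepsilon>0$. The lower bound also holds for all smaller $B$. In particular, for polylogarithmic $B$, the $O(\log\log n)$ ratio of Belga B-trees is optimal among deterministic algorithms up to a factor $O(\log\log\log n)$. The upper bound is attained by a simple B-tree based on LRU caching. Its analysis rests on a new lower bound for B-trees that know the whole access sequence.

## 1 Introduction

Learned indexes [KBC+18] and learning-augmented search trees [LLW22] use information about future accesses to shorten searches. Chen, Cao, Stepin and Chen [CCSC25] showed how to turn predicted scores into treap priorities. They obtained binary search trees (BSTs) and B-trees that are statically optimal and meet the working-set bound.

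Both guarantees can also be met without predictions [ST85b, BDL08]. As Chen et al. point out, the dynamic optimality conjecture says that this always happens for BSTs: no advice is worth more than a constant factor. They confine the remark to binary trees. The trees that learned indexes aim to improve, however, are B-trees.

A B-tree with perfect predictions can follow the offline optimum, and no predictions allow it to do better. The power of predictions is therefore measured by the best competitive ratio achievable without them. Demaine, Iacono, Koumoutsos and Langerman [DIKL21] formalized the B-tree model and gave the Belga B-tree, which is $O(\log\log n)$-competitive for $B=\log^{O(1)}n$. For general $B$, their Lemma 4.2 and Corollary 3.2 give the ratio $O(\log B+\log\log n)$. This leaves three questions.

> - By what factor can predictions speed up a B-tree?
> - Which B-tree comes closest to the optimum without them?
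> - Can larger blocks make up for their absence?

We answer these questions for deterministic B-trees. Let $\rho(n,B)$ be the best competitive ratio of a deterministic online B-tree on $n$ keys.

**Theorem 1.1.** *Let $B$ be sufficiently large.*

1. *If $B\le 2^{(\log n)^{1/3}}$, then $\rho(n,B)=\Omega(\log B/\log\log B)$.*
2. *For every fixed $\varepsilon>0$, if $B\ge 2^{(\log n)^{\varepsilon}}$, then $\rho(n,B)=O(\log B/\log\log B)$.*
3. *If $2^{(\log n\log\log n)^{2/3}}\le B\le n$, then $\rho(n,B)=\Theta(\log_B n)$. In this range the static balanced B-tree has the optimal ratio.*

### 1.1 Overview

**What Predictions Can Gain.** Our adversary requests keys that the online tree has placed in separate nodes. It does so in $g$ nested regions of the key space at once, so the online tree pays $\Omega(g)$ per access. An offline tree can cross all $g$ regions in $O(1)$ nodes if its node boundaries are well placed. However, the online tree could copy any single rule for placing them. We therefore run many rules in parallel, one for each coordinate of a vector label. Concentration of measure lets each step of the adversary harm only an $O(1/g)$ fraction of the rules.

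**What Predictions Cannot Gain.** Belga B-trees remember one preferred child at each vertex of a reference tree, and one offline operation may be worth $\log B$ changes of preferred child. We remember polylogarithmically many children under the LRU rule, and prove that one offline operation is worth only $O(\log B/\log\log B)$ cache misses. Roughly, an offline tree that rarely restructures a region must keep many of its subtrees within reach at once. Each miss along a search path then multiplies the number of keys within reach by $(\log B)^{\Omega(1)}$, while a node holds fewer than $B$ keys.

Our contributions are the following.

- We prove the lower bounds of Theorem 1.1, even against offline trees with much smaller blocks (Section 3).
- We prove a lower bound on the offline optimum in terms of cache misses (Section 4).
- We give an online B-tree that matches the lower bound (Section 5).

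The lower bounds apply to randomized trees if the adversary sees the current tree. We do not address oblivious adversaries. For $\log n\le B\le 2^{(\log n)^{o(1)}}$ a gap of $O(\log\log B)$ remains, and the ratio is not determined between the ranges of parts 1 and 3.

### 1.2 Related Work

Dynamic optimality originates with splay trees [ST85b]. Tango trees [DHIP07] are $O(\log\log n)$-competitive, by comparison with a lower bound of Wilber [Wil89]. Recent work gives the same ratio for Greedy [Lew26] and nearly the same for splay trees [CHH+26]. Dynamic optimality is achievable for B-trees that only split and join [BDL08], and fails for tournament heaps [MPWZ19]. Buffered trees are studied in [BFK22]. The closest work is [DIKL21], whose model and auxiliary trees we use. We know of no published superconstant lower bound on the competitive ratio in that model.

Several ideas come from elsewhere. Our adversary is inspired by Meyerson's lower bound for the parking permit problem [Mey05]. Vector labels in which every coordinate gives a way of cutting all long paths appear in Svensson's dictatorship gadgets [Sve12]. The division of a sequence into phases is the classical one for paging [ST85a].

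## 2 The B-Tree Model

In this section, we fix the model and recall two tools. Logarithms are binary, and $O_n(1)$ denotes a quantity bounded independently of the access sequence and its length. We speak of *nodes* in B-trees and of *vertices* in all other trees.

**Definition 2.1 (B-tree model [DIKL21]).** A B-tree is a search tree on $[n]$, not necessarily balanced, whose nodes hold between $1$ and $B-1$ keys. An access places a pointer at the root and must bring it to the requested key. Placing the pointer costs one unit, as does each of the following:

- moving to the parent or to a child;
- rotating, which redistributes the keys of a node and its parent;
- splitting a node, which promotes one key;
- joining two adjacent siblings, which demotes their separator.

Let $\mathrm{OPT}_B(X)$ be the least cost of serving a sequence $X$. An online algorithm is *$c$-competitive* if its cost is always at most $c\cdot \mathrm{OPT}_B(X)+O_n(1)$.

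The *range* of a node is the set of keys in its subtree. It is an open interval whose two *bounds* are keys of ancestors or $\pm\infty$.

**Observation 2.2.** The nodes visited or modified during an access form a connected set containing the root and the requested key. Their number is at most a constant times the cost, and the subtrees hanging from them do not change. We regard these nodes as destroyed and replaced by new ones. Thus every node has a fixed range and does not survive an access to that range.

A *reference tree* is a fixed search tree in which a vertex with $d\ge1$ children holds $d-1$ keys and a leaf holds at most one key. Marking some vertices and cutting the edges above them divides it into *components*. We store the keys of each component in a classic balanced B-tree, hung at the appropriate null pointer of the tree of its parent component. Components without keys are skipped.

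**Lemma 2.3 ([DIKL21, Section 4]).** *Suppose the components involved have at most $S$ keys. Once the pointer has reached a component, $O(1+\log_B S)$ operations suffice to search it, to mark one of its vertices, or to unmark the top of one of its child components.*

This is stated in [DIKL21] for components that are paths. The procedures consist of two splits and two concatenations of classic B-trees. They use only that the keys of the lower component are consecutive among the keys of both, which holds in any reference tree.

**Lemma 2.4 ([Tal95, Section 2.1]).** *Let $d$ be the Hamming distance on $\mathbb Z_M^N$, divided by $N$. If $A\subseteq\mathbb Z_M^N$ has density $\alpha$, then at most a fraction $e^{-\delta^2N}/\alpha$ of all points $y$ satisfy $d(y,A)\ge\delta$.*

## 3 Lower Bound for B-Trees without Predictions

In this section, we construct sequences that are expensive for a given online B-tree and cheap offline.

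**Theorem 3.1.** *There is a constant $C\ge1$ such that the following holds. Let $B\ge C$, let $g$ be an integer with $1\le g\le\log B$, and let*
$$\log n\ge C\left(g\log B+g^3(\log\log B)^2\right).$$
*For every deterministic online B-tree and every $m$, there is a sequence $X$ of $m$ accesses on which it pays $\Omega(gm)$, while for all $C\le b\le B$,*
$$\mathrm{OPT}_b(X)=O\!\left(m\left(1+\frac{g\log\log B}{\log b}\right)\right)+O_n(1).$$

**Proof Plan.** Each access consists of $g$ steps. Lemma 3.4 charges every step to nodes that the online tree must destroy. Lemma 3.5 shows that the labels of consecutive steps agree in most coordinates. We then use one coordinate to mark a reference tree, and bound its component sizes and its cost in Lemmas 3.6 and 3.7.

### 3.1 The Access Sequence

Set
$$H=\lceil2\log B\rceil,\qquad h=\lceil10\log H\rceil,\qquad M=g(h+1),\qquad N=g^2h,$$
$$Q=\mathbb Z_M^N,\qquad E=2^{H+h},\qquad P=8E|Q|.$$

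**Keys.** We build a reference tree $R$ from *units* arranged in $g$ layers. A unit has a complete binary tree with levels $0,\dots,H$, called its *frame*. Every frame vertex $v$ has an additional middle child, the root of the *pool* of $v$.

In layers $1,\dots,g-1$, a pool is a balanced binary tree with $P$ leaves, each replaced by a unit of the next layer. In layer $g$, a pool is a leaf holding one key. The tree $R$ is a single unit of layer $1$. We identify units and pools with their intervals of keys.

The longest root-to-leaf path of $R$ has
$$D=O(g(H+\log P))=O(gH+g^3h^2)=O(H^4)$$
vertices. So $R$ has $2^{O(D)}\le n$ keys if $C$ is large. Any remaining keys are larger than these and are never accessed. The offline tree keeps them in a fixed subtree that it never enters.

**Scans.** Fix a state of the online tree and a unit $U$. Let $F$ be the lowest node whose range contains $U$. A node *crosses* $U$ if its range meets $U$ and neither set contains the other. The crossing nodes that extend to the left of $U$ form a downward path starting at a child of $F$, and so do those that extend to the right. We call these two paths, which may be empty, the *chains* of $U$. The *cap* of $U$ consists of $F$ and the first $g$ nodes of each chain, or the whole chain if it is shorter.

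**Lemma 3.2.** *For some level $\ell$, at least $2^\ell/(2H+2)$ frame vertices of $U$ at level $\ell$ have their pools inside the ranges of distinct nodes hanging from the cap.*

*Proof.* Call a frame vertex *hit* if its pool contains a key of the cap. At most $(2g+1)B\le 2^H/2$ vertices are hit. Hence at least half of the paths from the frame root to level $H$ have a first vertex that is not hit. The set $V$ of these first vertices satisfies $\sum_{v\in V}2^{-\mathrm{level}(v)}\ge1/2$, so some level $\ell$ contains at least $2^\ell/(2H+2)$ of them.

The pool of $v\in V$ is an interval without cap keys, so it lies in the range of one node hanging from the cap. The lowest common ancestor of two vertices of $V$ is hit, and its pool lies between theirs. So their hanging nodes differ. ∎

To *plan a scan* of $U$, we list the vertices given by Lemma 3.2 from left to right, using the current online tree. These are the *targets* of the scan, and they are used one at a time. Every unit always has a scan in progress. If its current target is at level $\ell$, its *anchor* is the ancestor of that target at level $\max(0,\ell-h)$.

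**Labels.** Every unit has an *offset* $o\in Q$. Its frame vertices have labels
$$\lambda(v)=o+\mathrm{level}(v)\cdot\mathbf 1,$$
where $\mathbf 1$ is the all-ones vector. The label of a unit is the label of its anchor. A label is *abundant* in a pool if at least $4E$ of its $P$ units carry it.

For a unit in a layer less than $g$, and a candidate offset, call a frame vertex $v$ *bad* if $\lambda(v)+\mathbf 1$ has distance more than $1/g$ from every label abundant in the pool of $v$. The offset is *good* if
$$\sum_{v\text{ bad}}2^{-\mathrm{level}(v)}\le 8M(H+1)e^{-h}.\tag{1}$$
In layer $g$ all offsets are good.

**Epochs.** The scans of each unit are grouped into *epochs*. An epoch ends with the first scan that brings its number of targets to at least $E$, so it has at most $2E$ targets. A unit starts an epoch as follows.

1. Among its good offsets, it takes one held by the fewest other units of the pool it belongs to. The unit of layer $1$ takes any good offset.
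2. If its layer is less than $g$, then for each frame vertex $v$ it chooses a label $\sigma(v)$ that is abundant in the pool of $v$ and closest to $\lambda(v)+\mathbf 1$.

Throughout the epoch, the pool of $v$ has one *active* unit, whose label is $\sigma(v)$. When the label of this unit changes, another unit with label $\sigma(v)$ becomes active.

**Accesses.** Initially all units start an epoch and plan a scan, one at a time, from layer $g$ upward. To generate an access, start at the unit of layer $1$, go to its current target, enter the active unit of the target's pool, and repeat. Request the key reached in layer $g$. The access makes one *step* in each of these $g$ units.

After the online tree has served the access, update these units from layer $g$ upward. Each advances to its next target. If its scan is finished, it plans a new one, first starting a new epoch if one is due.

**Lemma 3.3.** *These rules can always be carried out, and no offset is ever held by more than $16E$ units of a pool.*

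*Proof.* We use induction over the starts of epochs. Suppose $U$ starts an epoch and the bound holds so far. If $U$ is in a layer less than $g$, consider one of its pools. A label can arise from at most $M$ offsets, so at most $16EM$ units carry it. Fewer than $4E|Q|=P/2$ units carry labels that are not abundant. Hence at least $|Q|/(4M)$ labels are abundant.

By Lemma 2.4, a uniformly random offset makes a given vertex bad with probability at most $4Me^{-N/g^2}=4Me^{-h}$. By Markov's inequality, at least half of all offsets satisfy (1). So in every layer, some good offset is held by fewer than $2P/|Q|=16E$ other units, and the bound is preserved.

Finally, an epoch has at most $2E$ steps, and each changes at most one of the $P$ units of a given pool. So a unit with label $\sigma(v)$ remains available throughout. ∎

### 3.2 Online Cost

**Lemma 3.4.** *The online tree pays $\Omega(gm)$ for the first $m$ accesses.*

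*Proof.* Consider a step at target $v$ of unit $U$. Let $Z$ be the node given by Lemma 3.2 for $v$ when the scan was planned. If the range of $Z$ lies in $U$, charge $1$ to $Z$. Otherwise $Z$ is node number $g+1$ of a chain, and we charge $1/g$ to each of the first $g$ nodes of that chain.

The range of every charged node contains the pool of $v$. So the node is destroyed by the end of this step, before the next scan of $U$ is planned. Targets of one scan have distinct nodes $Z$, so each chain is charged at most once per scan. Therefore each unit charges a given node at most once.

If $U$ charges $1$ to a node, then $U$ is the smallest unit containing its range, because no smaller unit contains a whole pool of $U$. Also, a node crosses at most two units in each layer. So a node receives a total charge of at most $1+2g\cdot(1/g)=3$. There are $gm$ steps, so at least $gm/3$ nodes are destroyed, and Observation 2.2 applies. ∎

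### 3.3 Offline Cost

A frame vertex $v$ in a layer less than $g$ has a *mismatch* in coordinate $j$ if $\sigma(v)_j\ne\lambda(v)_j+1$.

**Lemma 3.5.** *For some coordinate $j$, at most $2m+O_n(1)$ steps have a target with a mismatch in $j$.*

*Proof.* By (1) and Lemma 3.2, the fraction of targets of a scan that were bad at the start of the epoch is at most $16M(H+1)^2e^{-h}$. This is at most $1/g$ for large $B$, since $e^{-h}\le H^{-14}$. Every other target has mismatches in at most a $1/g$ fraction of the coordinates.

The scans planned so far have $gm+O_n(1)$ targets. So the number of mismatches, averaged over the coordinates, is at most $(2/g)\,gm+O_n(1)$. ∎

Fix this $j$. Call a frame vertex *live* unless it is a proper ancestor of the anchor of its own unit. The offline tree stores $R$ as in Lemma 2.3, with these vertices marked:

- **(a)** the children of each frame vertex that is not live, except the child leading to the anchor;
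- **(b)** the vertices of each pool's binary tree, including the roots of its units, that are off the path to its active unit;
- **(c)** each live vertex $v$ with $\lambda(v)_j=0$;
- **(d)** the root of the pool of each vertex with a mismatch in $j$.

**Lemma 3.6.** *Every component has at most $2D\cdot3^M$ keys.*

*Proof.* Let $u$ and $v$ be consecutive live vertices on a downward path inside a component. Either $v$ is a frame child of $u$, or the path enters the pool of $u$. In the second case $u$ has no mismatch by (d), and $v$ is the anchor of the active unit by (a) and (b). In both cases $\lambda(v)_j=\lambda(u)_j+1$, and $\lambda(v)_j\neq0$ by (c). So the path has at most $M$ live vertices.

A live vertex has at most three children, and every other vertex has at most one unmarked child. The component therefore has at most $3^M$ leaves and $D\cdot3^M$ vertices, each with at most two keys. ∎

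**Lemma 3.7.** *Serving the accesses and maintaining the marks takes $O(m)+O_n(1)$ of the operations in Lemma 2.3.*

*Proof.* An access path has no marks of types (a) and (b). Suppose it has $\mu$ marks of type (d). They cut it into $\mu+1$ parts, along each of which coordinate $j$ of the live labels increases by one at a time. The path has at most $g(h+1)=M$ live vertices, so each part has at most one mark of type (c). The access thus searches at most $2\mu+2$ components. By Lemma 3.5, the total is $O(m)+O_n(1)$.

Next we count changes of marks. During scans at levels $\ell\le h$, the anchor is the frame root. A scan at a level $\ell>h$ accounts for at most $2^{\ell-h}+1$ moves of the anchor, counting its start and its end, and has at least $2^\ell/(2H+2)$ targets. So anchors move $O(gmH2^{-h})+O_n(1)$ times. Each move changes $O(D)$ marks, including those caused by replacing an active unit.

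There are at most $gm/E+O_n(1)$ starts of epochs, and each changes $O(2^HD)$ marks. Altogether $O(gmHD2^{-h})+O_n(1)$ marks change.

We reach each of them from the root through at most $D$ components. After each access we add marks before removing any, so Lemma 3.6 also bounds the intermediate components. Since $gHD^2=O(H^{10})=O(2^h)$, this takes $O(m)+O_n(1)$ operations. ∎

*Proof of Theorem 3.1.* The online bound is Lemma 3.4. By Lemma 3.6, components have $2^{O(g\log\log B)}$ keys. With block size $b$, each operation in Lemma 3.7 therefore costs $O(1+g\log\log B/\log b)$. Building the initial tree costs $O_n(1)$. ∎

*Proof of Theorem 1.1, parts 1 and 3.* In both cases take $b=B$ and let $m\to\infty$.

For part 1, take $g=\lfloor\log B/\log\log B\rfloor$. The hypothesis of Theorem 3.1 holds for large $B$ because $\log n\ge\log^3B$.

For part 3, take $g=\lfloor(\log_Bn)/(2C)\rfloor$. The lower bound is trivial if $g=0$. Otherwise, $\log^3B\ge(\log n\log\log n)^2$ implies both the hypothesis of Theorem 3.1 and $g\log\log B\le\log B$. A static balanced B-tree gives the upper bound. ∎

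**Remark.** Larger blocks do little to replace predictions. For $n$ large enough, an online tree with block size $B$ loses a factor $\Omega(\log b/\log\log B)$ against offline trees with block size $b\le B$. This is unbounded as soon as $b$ is superpolynomial in $\log B$.

## 4 Lower Bound for B-Trees with Predictions

In this section, we bound the cost of every B-tree, including one that knows the future.

Let $R$ be any ordered tree with leaves $1,\dots,n$, all at depth $G$. A vertex *contains* the keys at its leaves. Fix an integer $k$ and a sequence of keys. For each internal vertex $v$, cut the subsequence of keys in $v$ greedily into *phases*, which are maximal stretches meeting at most $k$ children of $v$. Every phase of $v$ but the last is *complete* and meets exactly $k$ children.

Let $\Phi(R,X)$ be the number of complete phases of $X$, summed over all vertices. The greedy partition has the fewest possible parts, so passing to a supersequence cannot decrease $\Phi$.

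**Theorem 4.1.** *Let $s\ge4$ be an integer, $L=2+\lceil\log G\rceil$, and $k\ge4G+8sL$. For every sequence $X$,*
$$k\,\Phi(R,X)=O\!\left(sL^2+\frac{\log B}{\log s}\right)\mathrm{OPT}_B(X)+O_n(1).$$

**Proof Plan.** Lemma 4.2 rewrites an optimal execution as a process that hides and reveals keys, with $O(B)$ keys visible at a time. One operation can affect vertices along a whole path of $R$. We cut such paths at dyadic depths, so that each operation disturbs only $O(L^2)$ regions. Lemma 4.4 shows that visiting many disjoint subtrees of an undisturbed region forces the number of visible keys to drop sharply along the search paths. These drops telescope to $O(\log B)$ per operation.

### 4.1 Covers and Events

Let $w$ be a vertex containing a key $y$. The *left cover* $(w,y)$ is the set of keys of $w$ smaller than $y$, and the *right cover* is symmetric. A *flat cover* $(w,y)$ is any union of children of $w$ that do not contain $y$. In each case $y$ is the *end* of the cover. If a vertex does not contain the end of a cover, it lies inside the cover or is disjoint from it.

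Given a multiset of covers, a key is *visible* if it lies in none of them. An *event* with key $y$ inserts a cover with end $y$, deletes one, or does nothing. We require $y$ to be visible both before and after the event.

**Lemma 4.2.** *There are an initial multiset and a sequence of $\Lambda=O(\mathrm{OPT}_B(X))$ events whose keys contain $X$ as a subsequence, such that at most $3B$ keys are visible at any time.*

*Proof.* Take an optimal execution and let the pointer walk back to the root after each access. This costs a constant factor. Each node off the path from the root to the pointer contributes its range as a hidden interval. Each non-root node on that path, with range $(a,b)$, contributes $(-\infty,a)$ and $(b,\infty)$ instead. Empty intervals are omitted. The visible keys are then the keys and finite bounds of the pointer's node.

Every operation replaces a node $Z$ and at most two of its children by a node with the same range and at most two children, on the same keys. The pointer is at one of these nodes before and after. To simulate the operation, delete the intervals of the old children, starting with the pointer's node if it is one of them. The visible keys are now the keys of these at most three nodes and the bounds of $Z$. Then insert the intervals of the new children, ending with the pointer's node if it is one of them. Each interval's finite endpoints are visible when it is inserted or deleted.

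An interval with one finite endpoint is a left or right cover at the root of $R$. An interval $(a,b)$ with two finite endpoints is the union of three covers: a flat cover with end $a$ at the lowest common ancestor of $a$ and $b$, a right cover with end $a$ at one of its children, and a left cover with end $b$ at another. So each operation takes $O(1)$ events. When the pointer reaches a requested key, add an event with that key that does nothing. ∎

From now on, phases refer to the sequence of event keys, and $\Phi\ge\Phi(R,X)$ is the number of complete ones. An event goes *through* the vertices containing its key.

**Zones.** The *zone* of the root is the whole tree. For a vertex $p$ at depth $\ell>0$, let $2^e$ be the largest power of two dividing $\ell$. Its zone consists of $p$ and its descendants at depths less than $\ell+2^e$. If $q$ is in the zone of $p$, then so is the whole zone of $q$. Every vertex lies in at most $L$ zones.

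**Pieces.** For a left or right cover $(w,y)$, cut the path from $w$ to $y$ into *pieces*. The first piece is the part of the path in the zone of $w$, the second is the part in the zone of the next vertex, and so on. There are at most $L$ pieces, because the exponent $e$ increases each time. A flat cover $(w,y)$ has the single piece $\{w\}$.

A piece *hides* those children of its vertices that lie inside the cover. It *pierces* all of its vertices except its top one. If a vertex lies inside a cover, then a piece of that cover hides the vertex or one of its ancestors.

**Pairs.** A *pair* $(u,\varphi)$ consists of a vertex $u$ and a complete phase $\varphi$ of its parent that meets $u$. There are $k\Phi$ pairs. A pair is *blocked* if $u$ is pierced just before the first event of $\varphi$ through $u$.

**Lemma 4.3.** *At most $\Lambda+2G\Phi$ pairs are blocked.*

*Proof.* Let $(u,\varphi)$ be blocked and let $v$ be the parent of $u$. Covers with their end in $u$ change only at events through $u$. So when $\varphi$ begins, there is a left or right cover $(w,y)$ with $y$ in $u$ and with $w$ equal to $v$ or an ancestor of $v$.

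Fix $\varphi$, $w$ and the side, say left. Let $u_1<\dots<u_c$ be the children of $v$ met by $\varphi$ that contain the end of such a cover when $\varphi$ begins. The vertices $u_1$ account for at most $2G\Phi$ pairs in total.

For $i\ge2$, take such a cover $(w,y)$ with the smallest end $y$ in $u_i$. It contains $u_1$, so it is deleted during $\varphi$. Charge $(u_i,\varphi)$ to this deletion. Let $y'$ be the largest key smaller than $y$ that is the end of a present left cover at $w$. It lies in $v$ but not in $u_i$. It cannot change while $(w,y)$ is present, since no smaller key of $w$ is then visible.

Thus the deletion determines $v$ as the lowest common ancestor of $y$ and $y'$. It then determines $u_i$ and $\varphi$ as well, so no event is charged twice. ∎

### 4.2 Counting Visible Keys

Each event has two *snapshots*, the moments just before and just after it. The $2\Lambda$ snapshots are ordered in time, and each goes through the same vertices as its event. Let $W_\tau(v)$ be the number of visible keys of $v$ in snapshot $\tau$.

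Suppose $\tau$ goes through an unpierced vertex $u$ other than the root. The *head* of $u$ in $\tau$ is its lowest unpierced proper ancestor $p$, which exists because the root is never pierced. Define
$$\mathrm{drop}(\tau,u)=\log\frac{W_\tau(p)}{W_\tau(u)}\ge0.$$
The event's key is visible and the drops of one snapshot telescope. Hence
$$\sum_{\tau,u}\mathrm{drop}(\tau,u)\le2\Lambda\log(3B).\tag{2}$$

We will use the following property of a head $p$ of $u$.

> **(∗)** The path from $p$ to the parent of $u$ lies in the zone of $p$. Every vertex strictly between $p$ and $u$ is pierced by a piece whose top is on this path.

Indeed, each such vertex is pierced, and the top of the piece cannot be above the unpierced vertex $p$. The vertex lies in the zone of that top, and so, by induction down the path, in the zone of $p$.

For each unblocked pair $(u,\varphi)$, consider the snapshots of events of $\varphi$ through $u$ in which $u$ is unpierced. There is at least one. Choose one in which the head of $u$ is as high as possible. We call these the snapshot and the head *of the pair*.

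**Groups.** An event *disturbs* $p$ if its cover has a piece with its top in the zone of $p$. Each event disturbs at most $L^2$ vertices. Cutting time between the two snapshots of every event that disturbs $p$ gives the *periods* of $p$. Within a period, the pieces with their top in the zone of $p$ do not change.

For each $p$ and each of its periods, list in time order the pairs with head $p$ whose snapshot is in that period. Cut the list into *groups* of $s$ pairs, leaving over fewer than $s$. The *span* of a group is the interval from its first snapshot to its last. A snapshot belongs to at most one pair with head $p$, so groups with the same head have disjoint spans.

A pair $(u,\varphi)$ in a group is *interrupted* if some phase of the parent of $u$ begins with an event that has a snapshot in the span. If the pair is not interrupted, every event through $u$ with a snapshot in the span belongs to $\varphi$. In particular, the uninterrupted pairs of a group have distinct vertices.

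**Lemma 4.4.** *Suppose a group has $r\ge1$ uninterrupted pairs. To each such pair $(u,\varphi)$ one can assign a snapshot $\tau_u$ of an event of $\varphi$ through $u$, in which $u$ is unpierced, so that*
$$\sum_u\mathrm{drop}(\tau_u,u)\ge r\log r.$$

*Proof.* Let $p$ be the head of the group. Call a snapshot in the span *clear* if $p$ is unpierced and contains a visible key. The snapshots of the group's pairs are clear.

We claim that in a clear snapshot, the vertex $u$ of any pair of the group is unpierced and lies inside no cover. Otherwise some piece pierces $u$, or hides $u$ or an ancestor of $u$. Its top $q$ is a proper ancestor of $u$.

- If $q$ is at or below $p$, it is in the zone of $p$ by (∗). The piece is then also present in the pair's own snapshot. This is impossible, because there $u$ is unpierced and contains a visible key.
- If $q$ is above $p$, the piece pierces $p$, or hides $p$ or an ancestor of $p$. This is impossible in a clear snapshot.

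This proves the claim. It follows that the vertex of one pair is never a proper ancestor of the vertex of another, since it would be pierced in the other pair's snapshot. So the $r$ vertices contain disjoint sets of keys.

Let $\tau^*$ be a clear snapshot minimizing $W_{\tau^*}(p)$. For an uninterrupted pair $(u,\varphi)$, consider the snapshots between its own snapshot and $\tau^*$, inclusive. Let $\tau_u$ be the one through $u$ that is closest to $\tau^*$. Its event belongs to $\varphi$.

No event through $u$ takes place between $\tau_u$ and $\tau^*$, so the two snapshots have the same covers with their end in $u$. In both, every other cover is disjoint from $u$. Hence $u$ is unpierced in $\tau_u$, and
$$W_{\tau_u}(u)=W_{\tau^*}(u).$$

By (∗), the vertices strictly between $p$ and $u$ are pierced throughout the period. So the head of $u$ in $\tau_u$ is $p$ or higher. By the choice of the pair's snapshot, it is $p$. Thus $\tau_u$ is clear, and $W_{\tau_u}(p)\ge W_{\tau^*}(p)$. Therefore
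$$\sum_u2^{-\mathrm{drop}(\tau_u,u)}\le\sum_u\frac{W_{\tau^*}(u)}{W_{\tau^*}(p)}\le1,$$
and the lemma follows by convexity. ∎

*Proof of Theorem 4.1.* We count the $k\Phi$ pairs.

- At most $\Lambda+2G\Phi$ are blocked, by Lemma 4.3.
- There are at most $L^2\Lambda+O_n(1)$ periods, so at most $sL^2\Lambda+O_n(1)$ unblocked pairs belong to no group.
- The start of a phase of $v$ interrupts only pairs whose head has $v$ in its zone, by (∗). There are at most $L$ such heads, and at most two groups are affected for each. So at most $2sL\Phi+O_n(1)$ pairs are interrupted. Including all pairs of groups in which more than half are interrupted at most doubles this number.
- Every remaining pair is uninterrupted and lies in a group with $r\ge s/2$. In Lemma 4.4, $(\tau_u,u)$ determines the pair, so no term of (2) is used twice. Hence at most $2\Lambda\log(3B)/\log(s/2)$ pairs remain.

Altogether,
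$$k\Phi\le(2G+4sL)\Phi+\left(1+sL^2+\frac{2\log(3B)}{\log(s/2)}\right)\Lambda+O_n(1).$$
The first term is at most $k\Phi/2$, and $\Lambda=O(\mathrm{OPT}_B(X))$. ∎

## 5 An Optimal B-Tree without Predictions

In this section, we match Theorem 4.1 with an online algorithm. Taking $c=1/\varepsilon$ below proves part 2 of Theorem 1.1.

**Theorem 5.1.** *Fix $c>0$. If $\log n\le(\log B)^c$, there is a deterministic online B-tree that is $O(\log B/\log\log B)$-competitive.*

We may assume that $B$ is large in terms of $c$, since otherwise $n$ is bounded. Set
$$a=\lceil\sqrt{\log B}\,\rceil,\qquad r=\lceil2c\rceil,\qquad D=a^r\ge\log n,\qquad k=20D^2.$$

Let $R$ be a reference tree with $n$ leaves, all at depth $D$, and at most two children per vertex. Key $x<n$ is held by the lowest common ancestor of leaves $x$ and $x+1$, and key $n$ by leaf $n$. Thus the path to leaf $x$ passes the vertex holding $x$. For $0\le i<r$, let $R_i$ be the tree induced on the vertices whose depth is divisible by $a^i$.

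**The Algorithm.** Store $R$ as in Lemma 2.3, initially with all non-root vertices marked. Serve an access to $x$ as follows.

1. Unmark the marked vertices on the path to leaf $x$, from the top down. Find $x$ in the root component.
2. While some vertex on this path has, for some $i$, more than $k$ of its $R_i$-children in the root component, mark the one among them that least recently lay on an access path.

**Lemma 5.2.** *Every component always has fewer than $B$ keys.*

*Proof.* Between accesses, every vertex of $R_i$ has at most $k$ of its $R_i$-children in its own component. For vertices on the access path, step 2 ensures this, because it never marks a vertex of the path. For the other vertices, no mark below them is removed.

Any interval of depths splits into at most $2ar$ intervals of the form $[ja^i,(j+1)a^i]$ with $i<r$. Across each of these, the number of vertices of a component grows by a factor of at most $k$. So a component has at most $(D+1)k^{2ar}$ vertices between accesses.

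Step 1 merges at most $D+1$ components. Every component therefore has at most
$$(D+1)^2k^{2ar}=2^{O(\sqrt{\log B}\,\log\log B)}<B$$
keys. ∎

*Proof of Theorem 5.1.* All work takes place at the root component. By Lemmas 2.3 and 5.2, each search, marking and unmarking costs $O(1)$. There are no more markings than unmarkings, so it suffices to count the latter.

Consider an unmarking of $u$ other than its first. When $u$ was last marked, $k$ of its siblings in some $R_i$ had been accessed more recently than $u$. So the previous access through $u$ and the present one lie in different phases of the parent of $u$ in $R_i$. Each phase thus accounts for at most $k$ unmarkings, and the total cost of $m$ accesses is
$$O\!\left(m+\sum_{i<r}k\,\Phi(R_i,X)\right)+O_n(1).$$

Apply Theorem 4.1 to each $R_i$ with $s=a$. Here $G\le D$, $s\le D$ and $L\le2D$, so $k\ge4G+8sL$. Moreover $L=O(\log\log B)$, so
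$$sL^2+\frac{\log B}{\log s}=O\!\left(\frac{\log B}{\log\log B}\right).$$
Since $r$ is a constant and $m\le\mathrm{OPT}_B(X)$, the theorem follows. ∎
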